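# On A Sharp Breakdown Threshold For Annealed MCD Estimation In High Dimensional Normal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimate resists almost 50% of outliers, and simulated annealing on half samples converges to it. In this paper, we determine how much of that robustness is available after polynomially many steps. We assume that the uncontaminated observations are normal and that the position to be exchanged is drawn at random. When the dimension $d$ is large and $n\ge d\log^3 n$, there is a sharp threshold at the contamination fraction $1/d$. Above it, one cluster of outliers traps both the Gibbs and the Metropolis versions, started from a random half sample, for a time exponential in the number of outliers. This holds for every temperature schedule, adaptive or not. Below it, the Gibbs version at one explicit temperature reaches a bounded estimate in polynomial time, wherever the outliers lie. For greedy exchange the threshold is $1/(2d)$. We also consider fixed $d$, with a preassigned minority of the observations replaced by sufficiently distant outliers. From any start with bounded determinant, both versions at a suitable low temperature then hit the exact optimum after $n^{2+o(1)}$ evaluations, with probability tending to one.

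**Keywords:** Breakdown point; Gibbs sampler; Hitting time; Iterated conditional modes; Masking; MCD estimator; Metropolis algorithm; Simulated annealing.

## 1 Introduction : Robustness Of An Estimate And Of Its Computation

The MCD estimates of location and scatter are the mean and the covariance matrix of the half sample whose covariance determinant is smallest (Rousseeuw and Leroy 1987). Finding that half sample is NP-hard when the dimension $d$ varies. For fixed $d$ it can be found in polynomial time, with an exponent of order $d^2$ (Bernholt and Fischer 2004). What is reported in practice is therefore the outcome of a search, and it need not inherit the breakdown point of the exact solution.

Deterministic searches, such as the exchange algorithm of Hawkins (1994) and the concentration steps of Rousseeuw and van Driessen (1999), stop at local minima. Todorov (1992) and Woodruff and Rocke (1993) introduced simulated annealing into robust estimation in order to escape from them. Chakraborty and Chaudhuri (2005) formulated Gibbs and Metropolis versions for a general class of subset selection problems. They proved convergence to the global minimum, and found that both versions usually improved on FAST-MCD in examples. Their bound on the failure probability is a negative power of the number of iterations, but its exponent is at most $1/l$, where $l$ is the size of the subset. For half samples it gives no information about runs of polynomial length.

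Two questions thus remain. Does annealing find the true optimum in reasonable time? And how many outliers can it resist in that time?

It has long been recognized that the fraction $1/(d+1)$ is special for methods based on Mahalanobis distances. It bounds the breakdown point of monotone M-estimates (Maronna 1976), and a larger tight cluster of outliers can have smaller classical distances than the good points (see Rocke and Woodruff 1996). Hawkins and Olive (2002) stressed the difference between high breakdown estimates and their algorithms. These results do not settle the matter for annealing, which is allowed to move uphill and whose limit does have breakdown point near $1/2$. Finite time analyses of annealing on random inputs exist for some other problems, for example those of Jerrum (1992) and Jerrum and Sorkin (1998). We know of none for the MCD.

In this article, we answer both questions for normal samples, when the position to be updated is chosen at random.

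- In high dimension, with $n\ge d\log^3n$, a random start and polynomial run length, the best breakdown point over all schedules is $(1+o(1))/d$. The Gibbs version attains it at a constant temperature.
- Under the same conditions, greedy exchange has breakdown point $(1+o(1))/(2d)$. Annealing therefore doubles the resistance of local search, and can do no more.
- For large fixed $d$ and distant outliers at preassigned indices, the threshold $1/d$ also separates polynomial from exponential time for hitting the *exact* optimum. The degree of the polynomial does not depend on $d$.

For updates in cyclic order we prove a weaker negative result, without the sharp constant. The barrier concerns these searches only: other polynomial time methods tolerate a constant fraction of outliers in large normal samples (Diakonikolas et al. 2019, Ivkov and Kothari 2022).

## 2 Probabilistic Search For The MCD Subset

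Let the data be $Y_1,\ldots,Y_n\in\mathbb R^d$ with $d\ge2$, and put $l=[(n+d+1)/2]$. For a set $S$ of $l$ indices, let $m_S$ and $V_S$ be the mean and the covariance matrix (with divisor $l$) of the corresponding points. The function to be minimized is $h(S)=\det V_S$.

### 2.1 The Two Algorithms

The current subset $S_t$ is stored in $l$ positions. A *step* chooses a position uniformly at random and removes the index $j$ stored there, leaving $R=S_t\setminus\{j\}$. The $n-l+1$ indices outside $R$ are the *candidates*.

**Algorithm 1 (Gibbs).** Fill the position with candidate $i$ with probability proportional to $g_t\{h(R\cup\{i\})\}$.

**Algorithm 2 (Metropolis).** Draw a candidate $i$ uniformly and accept it with probability
$$\min\left[1,\ \frac{g_t\{h(R\cup\{i\})\}}{g_t\{h(S_t)\}}\right].$$
If it is rejected, put $j$ back.

After $N$ steps, the evaluated subset with the smallest value of $h$ is reported. These are the algorithms of Chakraborty and Chaudhuri (2005), with random instead of cyclic positions and without proposals that duplicate an index. One of their iterations consists of $l$ steps.

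A *schedule* is any rule for choosing the positive nonincreasing functions $g_t$. It may use the data, the history of the run and additional randomness. Reheating is thus allowed, and each replica in parallel tempering follows a schedule in this sense.

### 2.2 Breakdown Results

Let $X_1,\ldots,X_n$ be a sample from $N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and write $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$. The data are obtained by replacing $k$ observations by *outliers*. The others are called *clean*.

In Theorems 2.1, 2.2 and 4.1, $\delta\in(0,1)$ is fixed, and $C$ and $c$ are positive constants depending only on $\delta$. We assume that $d\ge C$ and $n\ge Cd$. The assertions hold for all samples in an event of probability at least $1-Ce^{-cn}$, and the probabilities within them refer to the algorithm.

**Theorem 2.1** *Let $(1+\delta)n/d\le k\le l-d-2$ and $z>0$. Replace $k$ observations by copies of $\mu+z\Sigma^{1/2}e_1$, where $e_1$ is the first coordinate vector. Run Algorithm 1 or 2 from a uniformly random half sample, with any schedule. With probability at least $1-CNe^{-ck}$, every subset evaluated in the first $N$ steps contains at least $k/4$ outliers.*

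The probability bound does not involve $z$, and the mean and covariance matrix of every such subset diverge as $z\to\infty$. The next theorem shows that the constant is sharp, even against arbitrary outliers.

**Theorem 2.2** *Let $n\ge d\log^3n$, and replace any $k\le(1-\delta)n/d$ observations by arbitrary points. Run Algorithm 1 from any half sample with $g_t(x)=x^{-2l/d}$. For each $t\ge Cn^2(\log n)^2/d$, with probability at least $1-1/n$,*
$$\|m_{S_t}-\mu\|_\Sigma^2\le 32/\delta,\qquad c\,\Sigma\preceq V_{S_t}\preceq(32/\delta)\,\Sigma. \tag{2.1}$$
*On the same event, the subset reported after $t$ steps satisfies (2.1) with $C^d$ in place of $32/\delta$.*

Neither the time nor the bounds depend on the magnitudes of the outliers.

Define the *breakdown point of a search* as the least $k/n$ with the following property. For every $B$, some replacement of $k$ observations makes the reported subset $S$ satisfy $\|m_S\|+\|V_S\|+\|V_S^{-1}\|>B$ with probability at least $1/2$.

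Let $d\to\infty$ with $n\ge d\log^3n$, and take a random start and $N=n^a$ steps, with $a\ge3$ fixed. By the two theorems, the largest breakdown point over both algorithms and all schedules is $(1+o(1))/d$, with probability tending to one.

### 2.3 Hitting The True Optimum

We now fix the dimension and let $n\to\infty$.

**Theorem 2.3** *Fix $d\ge2$, $0\le\epsilon<1/2$, $B>0$ and $\gamma>0$. There is $\rho=\rho(d,\epsilon,B)$ with the following property. Replace the last $[\epsilon n]$ observations by any points $y$ with $\|y-\mu\|_\Sigma\ge\rho$, and start from any $S_0$ with $h(S_0)\le B\det\Sigma$. The outliers and $S_0$ may depend on the sample. Take $g_t(x)=x^{-n^2}$.*

*Then, with probability tending to one, no minimizer of $h$ contains an outlier, Algorithm 1 visits a minimizer within $n^{1+\gamma}$ steps, and Algorithm 2 does so within $n^{2+\gamma}$ steps.*

Both algorithms thus need $O(n^{2+\gamma})$ evaluations of $h$, in every fixed dimension. Without outliers, every start qualifies with $B=4^d$, with probability tending to one. With outliers, Theorem 2.2 supplies a suitable start, and we obtain the following dichotomy.

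**Corollary 2.4** *Fix $\delta\in(0,1)$, $d\ge d_0(\delta)$ and $0\le\epsilon<1/2$. Replace the last $[\epsilon n]$ observations by outliers at Mahalanobis distance at least $\rho(d,\epsilon,\delta)$ from $\mu$. The following hold with probability tending to one.*

(i) *If $\epsilon\le(1-\delta)/d$, then for any such outliers and any start, Algorithm 1 with a two temperature cooling schedule hits an exact MCD subset in $O(n^2\log^2n)$ steps.*

(ii) *If $\epsilon\ge(1+\delta)/d$, the outliers are as in Theorem 2.1 and the start is random, then under any given schedule either algorithm needs more than $e^{cn}$ steps to hit one. Here $c=c(\epsilon,\delta)>0$.*

### 2.4 The Choice Of $g_t$ And The Order Of Updating

The function $x^{-b}$ is the usual exponential weight applied to $\log h$, and it makes the search affine equivariant. The value $b=2l/d$ has the following informal explanation.

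Adding a typical clean point multiplies the determinant of the sums of squares and products by about $1+d/l$, and such a point is selected half of the time. A point with factor $1+\lambda$ is then selected with probability about $1/(1+e^{b\lambda-2})$. Since
$$1+e^{s-2}\ge s, \tag{2.2}$$
its expected share of the scatter in any direction is at most about $1/b$. Fewer than $b\approx n/d$ outliers therefore cannot sustain an inflated variance. Equality holds in (2.2) at $s=2$, which is the value of $b\lambda$ for clean points.

The sharp constants are proved only for random positions. For the cyclic order we have the following result.

**Theorem 2.5** *For each $\epsilon\in(0,1/4]$ there are $C,c>0$ such that the following holds when $d\ge C$ and $n\ge Cd$, for all samples in an event of probability at least $1-Ce^{-cn}$. Place $[\epsilon n]$ outliers as in Theorem 2.1. Run Algorithm 1 or 2 with cyclic positions, from a random half sample and with any schedule. With probability at least $1-CNe^{-cn}$, every subset evaluated in the first $N$ steps contains at least $cn$ outliers. The same holds if Algorithm 2 proposes from all $n$ indices and rejects duplicates.*

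## 3 Comparison With Simple Random Sampling

The classical alternative draws subsets of $d+1$ observations at random. For each, it takes the $l$ observations nearest in the corresponding Mahalanobis distance, and it keeps the half sample with the smallest determinant. If $k\le l-d-2$ and one of the small subsets is clean, the result is bounded whatever the outliers are. This is the standard argument for resampling (Rousseeuw and Leroy 1987).

When $k\sim an/d$ and both $d$ and $n/d$ tend to infinity, a small subset is clean with probability tending to $e^{-a}$. At the contamination fraction $2/d$, fifty random subsets therefore fail with limiting probability below $0.001$. By Theorem 2.1, annealing from a random half sample fails at this fraction for a time exponential in $n/d$.

The two methods can be combined. Fix $d$ and $\epsilon<1/2$, and let the contaminated indices be preassigned. The first clean small subset drawn consists of $d+1$ independent normal points, so the determinant of its half sample is bounded in probability. A number of draws independent of $n$ thus gives a start as in Theorem 2.3, with any prescribed probability less than one. If the outliers are sufficiently distant, annealing from that start finds the exact optimum.

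## 4 Comparison With Deterministically Guided Search

In the iterated conditional modes (ICM) algorithm, the vacant position is filled with a candidate that minimizes $h$. We again choose the position at random, and we use the conventions of Section 2.2.

**Theorem 4.1** (i) *If $n\ge d\log^3n$ and at most $(1-\delta)n/(2d)$ observations are replaced arbitrarily, the conclusions of Theorem 2.2 hold for ICM from any start.*

(ii) *Let $k=\lceil(1+\delta)n/(2d)\rceil$. For every $z>0$, one can replace $k$ observations by points on a ray from $\mu$, at Mahalanobis distance at least $z$, so that the conclusion of Theorem 2.1 holds for ICM from a random start.*

In the limit considered in Section 2.2, the breakdown point of ICM is therefore $(1+o(1))/(2d)$. The loss of a factor two comes from masking. A few very remote outliers make a larger cluster appear central, and a greedy search absorbs the whole cluster before it has removed them.

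## A APPENDIX : PROOFS

An affine transformation of the data multiplies $h$ by a constant. We may therefore take $\mu=0$ and $\Sigma=I$. Write $\tilde y=(1,y^T)^T$ and
$$M_R=\sum_{i\in R}\tilde Y_i\tilde Y_i^T,\qquad \lambda_R(i)=\tilde Y_i^TM_R^{-1}\tilde Y_i=\max_{a\ne0}\frac{(a^T\tilde Y_i)^2}{a^TM_Ra}. \tag{A.1}$$
For $|R|=l-1$ and $i\notin R$,
$$l^{d+1}h(R\cup\{i\})=\det M_{R\cup\{i\}}=\{1+\lambda_R(i)\}\det M_R .$$
Thus candidates are ranked by their *leverages* $\lambda_R(i)$. By (A.1), $\lambda_R(i)\ge\|\tilde Y_i\|^2/\|M_R\|$. Also $\lambda_R(i)\le1/K$ if $R$ contains $K$ copies of $Y_i$.

For the original sample, put $G_A=\sum_{i\in A}\tilde X_i\tilde X_i^T$. Let $X_i'$ consist of the last $d-1$ coordinates of $X_i$, and put $G_A'=\sum_{i\in A}X_i'X_i'^T$.

**Lemma A.1** *There is an absolute constant $c_0>0$ with the following property. Given $\eta\in(0,1)$, if $d$ and $n/d$ are large enough, then with probability at least $1-C_\eta e^{-c_\eta n}$ the sample is in general position and every $A$ with $|A|\ge n/4$ satisfies:*

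(a) $c_0nI\preceq G_A\preceq2nI$;

(b) *for all but at most $\eta n$ indices $i\le n$,*
$$\tilde X_i^TG_A^{-1}\tilde X_i\le(1+\eta)\frac d{|A|},\qquad X_i'^T(G_A')^{-1}X_i'\ge(1-\eta)\frac d{|A|}.$$

**Proof:** The upper bound in (a) follows from the standard bounds $\|\sum X_iX_i^T\|\le3n/2$ and $\|\sum X_i\|\le n/2$, which fail with exponentially small probability.

For unit $a\in\mathbb R^{d+1}$ we have $P(|a^T\tilde X_1|\le s)\le Cs$, with $C$ absolute. Slabs have Vapnik–Chervonenkis dimension $O(d)$. Hence, for a small absolute $s$, no such slab contains more than $n/8$ observations, except with exponentially small probability. This gives (a) with $c_0=s^2/8$.

Fix $A$. Let $s_j$ be the singular values of the matrix with rows $\tilde X_i^T$, $i\in A$, and put $f^2=\sum_j(s_j-|A|^{1/2})^2$. Then $f$ is the Frobenius distance from this matrix to the set of matrices $Z$ with $Z^TZ=|A|I$. It is therefore a 1-Lipschitz function of the normal entries. Moreover,
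$$Ef^2\le |A|^{-1}E\|G_A-|A|I\|_F^2=d^2+3d .$$
Gaussian concentration gives $f\le d+2+2\sqrt n$ except with probability $e^{-2n}$. This permits a union bound over all $A$.

Consequently, at most $\chi d$ singular values lie outside $(1\pm\eta/10)|A|^{1/2}$, where $\chi=C\eta^{-2}(1/d+d/n)$ is as small as we please. Let $\Pi$ be the projection on the corresponding eigenvectors of $G_A$. By (a), $\sum_{i\le n}\|\Pi\tilde X_i\|^2\le2n\chi d$. So all but $2\chi^{1/2}n$ indices have $\|\Pi\tilde X_i\|^2\le\chi^{1/2}d$. The same argument applies to the $X_i'$, with a projection $\Pi'$.

By the inequalities of Chebyshev and Hoeffding, we may also assume that all but $\eta n/2$ indices have $\|\tilde X_i\|^2\le(1+\eta/10)d$ and $\|X_i'\|^2\ge(1-\eta/10)d$. For an index with all these properties,
$$\tilde X_i^TG_A^{-1}\tilde X_i\le\frac{(1+\eta/10)d}{(1-\eta/10)^2|A|}+\frac{\chi^{1/2}d}{c_0n},\qquad X_i'^T(G_A')^{-1}X_i'\ge\frac{(1-\eta/10-\chi^{1/2})d}{(1+\eta/10)^2|A|}.$$
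This proves (b) when $\chi$ is small. □

Until the proof of Theorem 2.3, we work on the event of Lemma A.1. We first choose $\eta$ small, and then take $d$ and $n/d$ large.

For the next two lemmas, suppose that $k\le l-d-2$ and that all outliers lie on the first coordinate axis. Suppose also that all but at most $n/d$ of them coincide, and call these the *cluster*. Let $K_t$ be the number of cluster points in $S_t$, and put $\lambda_*=(1-\delta/8)d/l$. Then
$$K_t\ge(1+\delta/4)\frac n{2d}\quad\Longrightarrow\quad\lambda_R(i)\le\frac1{K_t-1}<\lambda_*\ \text{ for cluster points } i. \tag{A.2}$$

Every step *places* an index in the vacant position, possibly the one just removed. Call the step *irregular* if that index is outside the cluster and has leverage less than $\lambda_*$. Within a window of consecutive steps, call a step a *repeat* if its position was used earlier in the window.

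**Lemma A.2** *Consider a window of $w\le\delta l/16$ steps. At most $2\eta n$ distinct indices are placed by irregular steps. The number of steps placing an index already placed in the window is at most the number of repeats.*

**Proof:** Choose $A$ of size $l+w$ containing every clean index selected at some time in the window. In (A.1), restrict $a$ to the last $d-1$ coordinates, where the outliers vanish. This gives $\lambda_R(i)\ge X_i'^T(G_A')^{-1}X_i'$ for clean $i$, throughout the window.

For $\eta\le\delta/16$ we have $(1-\eta)d/(l+w)\ge\lambda_*$. By Lemma A.1(b), irregular steps place at most $\eta n$ distinct clean indices. There are at most $n/d\le\eta n$ outliers outside the cluster, and the first assertion follows.

If an index is placed and later placed again, its position must first be used again. Map each placement of an index, other than its last in the window, to the next use of the same position. This is an injection into the repeats. □

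Let $\xi$, $\zeta$ and $\iota$ be the indicators that a step removes a cluster point, places a cluster point, and is irregular, respectively. Write $E_t$ for expectation given the history up to time $t$.

**Lemma A.3** *Let $\sigma=\delta/16$ and $k\ge n/(2d)$, and let $p_-\ge0$ and $p_+=p_-+\sigma k/l\le\min(1,2k/l)$. Suppose that*
$$E_t\xi\le p_-,\qquad E_t\zeta\ge p_+E_t(1-\iota)\qquad\text{whenever } K_*\le K_t\le K_*+\sigma k .$$
*Then the probability that $K_t$ passes from a value at least $K_*+\sigma k$ to a value below $K_*$ within the first $N$ steps is at most $2Ne^{-ck}$.*

**Proof:** Put $\beta=\sigma/8$ and $w=[\beta l/4]$, and take $\eta\le\beta^2/40$. The number of repeats in a window of length $w$ is dominated by a binomial variable with parameters $w$ and $w/l$. It is at most $2w^2/l\le\beta w/2$, except with probability $e^{-cn}$. Also $2\eta n\le\beta w/2$. By Lemma A.2, outside an event of probability $Ne^{-cn}$, any $u$ consecutive steps among the first $N$ include at most $\beta(u+w)$ irregular ones.

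Put $D=\zeta+p_+\iota-\xi$. Since $\zeta\iota=0$, we have $|D|\le1$ and $D^2\le\zeta+p_+\iota+\xi$. While $K_t$ is in the band $[K_*,K_*+\sigma k]$, we have $E_t(\zeta+p_+\iota)\ge p_+$, and hence
$$E_te^{-\beta D}\le1-(\beta-\beta^2)p_++(\beta+\beta^2)p_-\le\exp\{-\beta\sigma k/(2l)\}.$$

Fix a time $s$. By the maximal inequality for supermartingales, except with probability $e^{-\beta\sigma k/4}$, the sum of $D$ over the next $u$ steps is at least $\sigma ku/(2l)-\sigma k/4$. This holds for every $u$ up to the exit from the band. For these $u$,
$$K_{s+u}-K_s\ge\frac{\sigma ku}{2l}-\frac{\sigma k}4-\frac{2k}l\beta(u+w)\ge-\frac{\sigma k}2 .$$
As $K_t$ changes by at most one per step, a downward crossing requires a decrease of at least $\sigma k-1>\sigma k/2$ during one stay in the band. A union bound over $s$ completes the proof. □

**Proof of Theorem 2.1:** Here all outliers belong to the cluster. We claim that, under the condition in (A.2),
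$$E_t\zeta\ge\frac{k-K_t}{n-l+1}\,E_t(1-\iota). \tag{A.3}$$
Condition also on the position and on $g_t$. At least $k-K_t$ candidates are cluster points, and each has weight at least that of any candidate with leverage $\ge\lambda_*$. This proves (A.3) for Algorithm 1.

For Algorithm 2, suppose first that the removed index is a cluster point or has leverage at least $\lambda_*$. Then every proposed cluster point is accepted, and (A.3) follows. Otherwise, putting the removed index back is irregular. The regular outcomes are then accepted proposals, and among these the cluster points have the largest probabilities. So (A.3) holds again.

Apply Lemma A.3 with
$$K_*=(1/2-2\sigma)k,\qquad p_-=(1/2-\sigma)k/l,\qquad p_+=k/(2l).$$
Since $K_*\ge(1+\delta/2)n/(2d)$, (A.3) holds in the band. The hypotheses of the lemma follow from $E_t\xi=K_t/l$ and $n-l+1\le l$.

The variable $K_0$ is hypergeometric with mean at least $k/2$. Hence $K_0\ge K_*+\sigma k$, except with probability $e^{-2\sigma^2k}$. If no crossing occurs, every evaluated subset contains at least $K_*-1\ge k/4$ outliers. □

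**Proof of Theorem 2.2:** Put $b=2l/d\ge\log^3n$, and take $\eta\le\min(0.01,\delta/16)$. For an outlier $i$, write $q_i=\|\tilde Y_i\|^2$. By Lemma A.1(a),
$$\|M_S\|\le2n+\sum_{\text{outliers } i\in S}q_i. \tag{A.4}$$
We shall lower a deterministic upper bound on $\|M_{S_t}\|$ in stages.

*Entry and exit probabilities.* Apply Lemma A.1(b) to the clean part of $R$, which has at least $l-1-k$ elements. For every $R$,
$$\text{at least }(1-3\eta)l\text{ candidates have leverage at most }(1+2\eta)d/l. \tag{A.5}$$
The weights $\{1+\lambda_R(i)\}^{-b}$ therefore sum to at least $(1-7\eta)e^{-2}l$. If $\|M_{S_t}\|\le L$, an outlier $i$ that is a candidate is placed with probability at most $\alpha_i/l$, where
$$\alpha_i=\alpha_i(L)=\frac{e^2}{1-7\eta}(1+q_i/L)^{-b}\le8 .$$
A selected outlier leaves with probability at least $\kappa/l$, where $\kappa=1-8/l$. Put $\pi_i(L)=\alpha_i/(\kappa+\alpha_i)$, which increases with $L$.

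Call $i$ *light* at level $L$ if $q_i\le b^{-3/5}L$, and *heavy* otherwise. A heavy outlier has $\pi_i(L)\le9\exp(-b^{2/5}/2)\le n^{-9}$. For a light one, $\log(1+y)\ge y-y^2/2$ and (2.2) give
$$\pi_i(L)\le\frac{1+8\eta}{1+\exp(bq_i/L-2)}\le\frac{(1+8\eta)L}{bq_i}.$$
Since $k\le(1-\delta)b$, it follows that
$$\sum_{i\text{ light}}q_i\pi_i(L)\le(1-\delta/2)L. \tag{A.6}$$

*The levels.* Put $L_*=16n/\delta$ and $L_0=\max(L_*,\,2n+\sum_iq_i)$, and define
$$L_{s+1}=\max\Big[L_*,\ \min\Big\{(1-\delta/8)L_s,\ \ 2n+\sum_{i\text{ light at }L_s}q_i\Big\}\Big]. \tag{A.7}$$
The sequence is nonincreasing. If $L_{s+1}>L_*$, some outlier that is light at $L_s$ has $q_i\ge L_{s+1}/(2k)$. After $C\log n$ further levels, either $L_*$ has been reached or this outlier has become permanently heavy. So $L_*$ is reached within $C(k+1)\log n$ levels.

Divide time into epochs $0,1,\ldots$ of $\lceil10\,l\log n\rceil$ steps, and let $L(t)=L_s$ in epoch $s$. Then $L(N_0)=L_*$ for some $N_0\le Cn^2(\log n)^2/d\le n^3$.

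*A product bound.* Let $H_t$ be the event that $\|M_{S_u}\|\le L(u)$ for all $u<t$. Define $v_i(0)=1$ and
$$v_i(t+1)=v_i(t)-\frac{\kappa+\alpha_i}l\{v_i(t)-\pi_i\},$$
with $\alpha_i$ and $\pi_i$ evaluated at $L(t)$. Then $v_i(t)\ge\pi_i(L(t))$, and $v_i$ is nonincreasing. From the end of epoch $s$ onwards, $v_i\le\pi_i(L_s)+n^{-9}$.

We claim that, for every set $J$ of outliers,
$$P(H_t,\ J\subseteq S_t)\le\prod_{i\in J}v_i(t). \tag{A.8}$$
This is trivial for $t=0$. On $H_{t+1}$, the conditional probability of $J\subseteq S_{t+1}$ is at most
$$\Big(1-\sum_{i\in J}\frac{\kappa+\alpha_i}l\Big)1\{J\subseteq S_t\}+\sum_{i\in J}\frac{\alpha_i}l\,1\{J\setminus\{i\}\subseteq S_t\}.$$
The coefficients are nonnegative because $9k\le l$. Put $a_i=v_i(t+1)/v_i(t)-1\in[-1,0]$. Since $H_{t+1}\subseteq H_t$, the induction hypothesis bounds the left side of (A.8) at time $t+1$ by $(1+\sum_Ja_i)\prod_Jv_i(t)$. The claim follows from $1+\sum a_i\le\prod(1+a_i)$.

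*The levels are respected.* Let $t$ lie in epoch $s+1$, and use "light" and "heavy" relative to $L_s$. By (A.8), the probability that $H_t$ holds and $S_t$ contains a heavy outlier is at most $2n^{-8}$.

Let $Q$ be the sum of $q_i$ over the light outliers in $S_t$. As in Panconesi and Srinivasan (1997), the product bound yields an exponential bound. Take $a=\delta b^{3/5}/(8L_s)$, so that $aq_i\le\delta/8$ for light $i$. Expanding $e^{aQ}$ as a product and using (A.8) and (A.6), we get
$$E(e^{aQ};H_t)\le\prod_{i\text{ light}}\{1+v_i(t)(e^{aq_i}-1)\}\le\exp\{a(1-3\delta/8)L_s\}.$$
Hence
$$P\{H_t,\ Q>(1-\delta/4)L_s\}\le\exp(-\delta^2b^{3/5}/64)\le n^{-8}.$$
As $2n\le\delta L_s/8$, (A.4) and (A.7) now give $P(H_t\setminus H_{t+1})\le3n^{-8}$. In epoch 0 this probability is zero.

Thus $\|M_{S_{N_0}}\|\le16n/\delta$ with probability at least $1-1/n$. The start was arbitrary, so the same is true at any given later time.

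Since $l\ge n/2$ and every half sample has $M_S\succeq c_0nI$, this proves (2.1). The reported subset has $\det M_S\le(16n/\delta)^{d+1}$, and the same lower bound gives $\|M_S\|\le C^dn$ for it. □

**Proof of Theorem 4.1:** (i) Now call $i$ light at level $L$ if $q_i\le(1+2\eta)Ld/l$. By (A.5), ICM places no heavy outlier while $\|M_{S_t}\|\le L$. Since $k\le(1-\delta)l/d$, the sum of $q_i$ over all light outliers is at most $(1-\delta/2)L$.

Define levels and epochs as before. The bound on $N_0$ is unchanged. With probability at least $1-1/n$, every position is used in every epoch completed by time $N_0$.

Suppose that $\|M_{S_t}\|\le L_s$ throughout epoch $s$. At its end, only outliers light at $L_s$ are present. By (A.4) and (A.7), this implies $\|M_{S_t}\|\le L_{s+1}$, which in turn admits only such outliers at the next step. So the bound $L_{s+1}$ holds throughout epoch $s+1$, and the proof ends as before.

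(ii) Put $[\delta k/8]$ outliers, called *masks*, at $nze_1$. Put the others at $ze_1$, where they form the cluster. Take $\sigma$, $\beta$ and $w$ as in Lemma A.3 and its proof.

Except with probability $e^{-ck}$, the start contains at least a third of the masks. Any $m$ given positions are all used in the first $w$ steps with probability at most $(w/l)^m$. So, except with probability $Ce^{-ck}$, one mask belongs to $R$ in each of these steps, and there are at most $\beta w/2$ repeats among them.

The cluster point is a convex combination of the origin and a mask, with weight $1/n$ on the mask. The triangle inequality bounds its leverage by $\{(c_0n)^{-1/2}+1/n\}^2<\lambda_*$. Thus, while some cluster point is unselected, each of these steps places a cluster point or is irregular. By Lemma A.2, there are at most $k+\beta w<w$ steps of these two kinds. Hence the whole cluster is selected at some time up to $w$.

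Apply Lemma A.3 with $K_*=(1-\delta/4)k$ and $p_-=k/l$. In the band, (A.2) applies and some cluster point is unselected, so that $\zeta\ge1-\iota$. The size of the cluster exceeds $K_*+\sigma k$. So, except with probability $2Ne^{-ck}$, we have $K_t\ge K_*$ from the time the cluster is fully selected until time $N$.

It remains to cover the first $w$ steps. Except with probability $Ce^{-ck}$, we have $K_0\ge3k/8$, and these steps remove a cluster point at most $k/16$ times. The latter count is dominated by a binomial variable with mean $wk/l\le k/32$. Every evaluated subset therefore contains at least $k/4$ outliers. □

**Proof of Theorem 2.5:** Take $\delta=1/2$, and put
$$k=[\epsilon n],\qquad w=[k/32],\qquad p=k/(2n),\qquad K_*=pw/8 .$$
Choose $\eta$ with $2\eta n\le w/8$. A cyclic window of length $w$ has no repeats, so by Lemma A.2 it has at most $w/8$ irregular steps.

For large $d$, (A.2) applies whenever $K_t\ge K_*$. The proof of (A.3) was conditional on the position, and it remains valid with denominator $n$ if duplicates are proposed and rejected. Thus $E_t(\zeta+p\iota)\ge p$ whenever $K_*\le K_t<k/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$, this gives $E_te^{-(\zeta+p\iota)}\le e^{-p/2}$.

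Except with probability $e^{-cn}$, $K_0\ge k/4$. Suppose that $t$ is the first time with $K_t<K_*$. Then $t>w$, and $K_*\le K_s<k/4$ for $t-w\le s<t$. For a given $t$, the probability that this happens and that $\sum(\zeta+p\iota)<pw/4$ over the window is at most $e^{-pw/4}$.

If instead the sum is at least $pw/4$, then $\sum\zeta\ge K_*$. These cluster points were placed in distinct positions and are still present, contradicting $K_t<K_*$. A union bound over $t$ completes the proof. □

We turn to Theorem 2.3. From now on, constants may depend on $d$, $\epsilon$ and $B$, and $k=[\epsilon n]$.

For $\theta=(m,V,r)$ with $V$ positive definite and $r\ge0$, put
$$D_\theta(x)=(x-m)^TV^{-1}(x-m)-r,\qquad \phi(x)=(1,x,xx^T),\qquad s(\theta)=(1,m,V+mm^T).$$
Both $\theta$ and $\phi$ have dimension $\nu=(d+1)(d+2)/2$. Define
$$\Psi_n(\theta)=\sum_{i\le n-k}\phi(X_i)1\{D_\theta(X_i)<0\}-l\,s(\theta),$$
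$$\psi(\theta)=(1-\epsilon)E[\phi(X_1)1\{D_\theta(X_1)<0\}]-\tfrac12s(\theta).$$
These are the MCD estimating equations studied by Butler, Davies and Jhun (1993) and Cator and Lopuhaä (2010). The next lemma is essentially known from their work, and we include a short proof for the normal case.

**Lemma A.4** *The function $\psi$ has a unique zero $\theta_0$, and its derivative there is nonsingular. The set $\{D_{\theta_0}<0\}$ is a ball centred at the origin.*

**Proof:** A zero has $r>0$. Given $D_\theta(X_1)<0$, the vector $Z=(rV)^{-1/2}(X_1-m)$ has density proportional to $\exp(a^Tz+z^T\Gamma z)$ on the unit ball, where $a=-(rV)^{1/2}m$ and $\Gamma=-rV/2$. Use $(a,\Gamma,r)$ as coordinates. An invertible linear map, depending smoothly on $\theta$, takes $\psi(\theta)$ to
$$(1-\epsilon)P\{D_\theta(X_1)<0\}\,(1,EZ,EZZ^T)-\tfrac12(1,0,I/r).$$

In this minimal exponential family, the map $(a,\Gamma)\mapsto(EZ,EZZ^T)$ is injective and has nonsingular derivative. It also commutes with orthogonal transformations. At a zero its value $(0,I/r)$ is invariant under them, so $a=0$ and $\Gamma$ is scalar. The first equation determines that scalar, and the last determines $r$. These values do give a zero.

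The same reasoning applies to a vector $(\dot a,\dot\Gamma,\dot r)$ in the kernel of the derivative. Invariance gives $\dot a=0$ and $\dot\Gamma$ scalar. The first equation then gives $\dot\Gamma=0$, and the last gives $\dot r=0$. □

Fix a compact convex parameter set $\Theta$ that has $\theta_0$ in its interior and contains a point with $r=0$. Put $\Lambda_1=(\log\log n)^2$. We need the inequalities
$$\#\{i\le n-k:|D_\theta(X_i)|\le u/n\}\le C(u+\Lambda)\quad\text{for all }u\ge0, \tag{A.9}$$
$$\|\Psi_n(\theta)-\Psi_n(\theta')-n\{\psi(\theta)-\psi(\theta')\}\|\le C\{(n\|\theta-\theta'\|\Lambda)^{1/2}+\Lambda\}. \tag{A.10}$$
Part (b) of the next lemma is what makes the exponents in Theorem 2.3 independent of $d$.

**Lemma A.5** *With probability tending to one:*

(a) *(A.9) and (A.10) hold with $\Lambda=\log n$ for all $\theta,\theta'\in\Theta$;*

(b) *every $\theta^*\in\Theta$ with $\|\Psi_n(\theta^*)\|\le\log^2n$ is within $C(\log n/n)^{1/2}$ of $\theta_0$, and (A.9) and (A.10) hold with $\Lambda=\Lambda_1$ for all $\theta,\theta'$ within $(\log n)^6/n$ of $\theta^*$.*

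**Proof:** As $d\ge2$, we have $P\{|D_\theta(X_1)|\le u\}\le Cu$ uniformly on $\Theta$. The random summands in $\Psi_n(\theta)-\Psi_n(\theta')$ are bounded, and they are nonzero with probability at most $C\|\theta-\theta'\|$. Also $E\Psi_n=n\psi+O(1)$. By Bernstein's inequality, for fixed $\theta,\theta',u$ and $\Lambda\ge1$, each inequality fails with probability at most $Ce^{-\Lambda}$.

Take as a net a maximal $1/n$-separated subset of $\Theta$. Moving $\theta$ to the nearest net point changes $D_\theta$ by $O(1/n)$ on bounded sets. It changes the indicators only for observations counted in (A.9) with $u=C$. It thus suffices to treat net points and integers $u\le n$. A union bound, with $\Lambda$ a large multiple of $\log n$, proves (a).

Taking $\theta'$ with $r=0$ in (a) gives $\|\Psi_n-n\psi\|\le C(n\log n)^{1/2}$ on $\Theta$. With Lemma A.4, this proves the first assertion of (b). The net point $\vartheta$ nearest to $\theta^*$ then belongs to a fixed set of at most $C(n\log n)^{\nu/2}$ points near $\theta_0$, and $\|\Psi_n(\vartheta)\|\le2\log^2n$.

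For such a net point, let $F_\vartheta$ be the event that (A.10), or (A.9) with $u\le\log n$, fails with $\Lambda=\Lambda_1$ somewhere within $2(\log n)^6/n$ of $\vartheta$. Larger values of $u$ are covered by (a). The net argument gives $P(F_\vartheta)\le(\log n)^Ce^{-\Lambda_1}$.

Fix an annulus, with positive inner radius, whose interior contains the sphere $\{D_{\theta_0}=0\}$. Condition on which observations lie in the annulus and on their values. For large $n$, this determines $F_\vartheta$. With probability tending to one, at least $cn$ observations remain.

Conditionally, $\Psi_n(\vartheta)$ is a constant plus a sum of independent copies of one fixed random vector. This vector equals $\phi(X)$ if $X$ lies in the inner ball, and equals $0$ if $X$ lies beyond the annulus. Its distribution is not supported on an affine hyperplane of $\mathbb R^\nu$.

For any such distribution, the sum of $N$ independent copies lies in a given unit ball with probability at most $CN^{-\nu/2}$ (Esseen 1968). So the conditional probability of $\|\Psi_n(\vartheta)\|\le2\log^2n$ is at most $(\log n)^Cn^{-\nu/2}$. Multiplying by $P(F_\vartheta)$ and summing over $\vartheta$ gives $(\log n)^Ce^{-\Lambda_1}$, which tends to zero. □

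**Proof of Theorem 2.3:** We may assume that $\gamma<1$. All statements about the sample hold on an event, depending only on the clean points, whose probability tends to one.

*Step 1: Confinement.* Let $\mathcal B=\{S:h(S)\le eB\}$. Both chains are reversible with respect to the weights $h^{-n^2}$. Hence $P(S_t=S)\le\{h(S_0)/h(S)\}^{n^2}\le e^{-n^2}$ for $S\notin\mathcal B$. The probability of leaving $\mathcal B$ within $n^3$ steps is at most $n^32^ne^{-n^2}$.

Any $l-1$ indices include at least $(1/2-\epsilon)n$ clean ones. The slab argument of Lemma A.1 gives $M_R\succeq cnI$ and $V_S\succeq cI$. For $S\in\mathcal B$, the bound on the determinant then bounds $V_S$ above. It also bounds $m_S$, since a fixed fraction of the points of $S$ have bounded norm. Thus
$$cnI\preceq M_{S\setminus\{j\}}\preceq M_S\preceq CnI\qquad(S\in\mathcal B,\ j\in S). \tag{A.11}$$

Let $S^*$ be a minimizer of $h$. With $R=S\setminus\{j\}$, put
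$$F(S)=n^2\log\frac{h(S)}{h(S^*)},\qquad u_S(i)=n^2\lambda_S(i),\qquad e_R(i)=n^2\log\{1+\lambda_R(i)\}.$$
Replacing $j$ by $i$ changes $F$ by $e_R(i)-e_R(j)$. Also $e_R(j)=-n^2\log\{1-\lambda_S(j)\}\ge u_S(j)$.

Using (A.11), choose constants $\rho_1<\rho_2<\rho$ such that, for large $n$ and all $S\in\mathcal B$:

- more than $l$ clean points have norm at most $\rho_1$;
- if $\|Y_i\|\le\rho_1$ and $\|Y_{i'}\|>\rho_2$, then $u_S(i')\ge2\max\{u_S(i),e_R(i)\}+2n$;
- if $\|Y_i\|\le\rho_2$ and $\|Y_{i'}\|\ge\rho$, then $e_R(i')\ge e_R(i)+n$.

Call a point *near* if its norm is at most $\rho_2$, and *far* otherwise. The set $S^*$ has no far point, since exchanging it for an unselected point of norm at most $\rho_1$ would reduce $h$. In particular, $S^*$ has no outlier. By the Sherman–Morrison formula,
$$|e_R(i)-u_S(i)|\le C\qquad\text{if $j$ is near and }\|Y_i\|<\rho. \tag{A.12}$$

*Step 2: Distance from the optimum.* For $S\in\mathcal B$, put
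$$x_i=x_i(S)=u_S(i)-\min_{i'\notin S}u_S(i'),\qquad W=W(S)=\sum_{j\in S}\max(x_j,0).$$
The minimum is attained at a near point $i_0$. Far points have $x_i\ge u_S(i)/2+n$. Also $W\le\sum_{j\in S}u_S(j)=(d+1)n^2$.

Since $l\lambda_S(i)=1+(Y_i-m_S)^TV_S^{-1}(Y_i-m_S)$, we have $x_i=(n^2/l)D_{\theta(S)}(Y_i)$ for a parameter $\theta(S)=(m_S,V_S,r_S)$. Take $\Theta$ large enough to contain all these parameters, also after $r_S$ is replaced by the squared distance of any near point. Write $\theta^*=\theta(S^*)$.

Let $\Lambda=\log n$ for the moment, and put $\omega=W^{1/2}+\Lambda$. Let $J$ be the number of $j\in S$ with $x_j\ge0$. At most $W/n\le CW^{1/2}$ of them are far, and at most $W^{1/2}$ have $x_j>W^{1/2}$. The rest are counted by (A.9), so $J\le C\omega$.

Every point with $x_i<0$ is clean and selected. Therefore
$$\|\Psi_n(\theta(S))\|=\Big\|\sum_{j\in S,\ x_j\ge0}\phi(Y_j)\Big\|\le CJ+CW/n\le C\omega .$$
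Optimality and (A.12) give $x_j(S^*)\le C$ for $j\in S^*$, so that $\|\Psi_n(\theta^*)\|\le C\Lambda$. Thus Lemma A.5(b) applies to $\theta^*$.

By Lemma A.4 and compactness, $\|\psi(\theta)-\psi(\theta^*)\|\ge c\|\theta-\theta^*\|$ on $\Theta$. Now (A.10) yields
$$n\|\theta(S)-\theta^*\|\le C\omega,\qquad |x_i(S)-x_i(S^*)|\le C\omega\ \text{ for near }i. \tag{A.13}$$

Each $i\in S^*\setminus S$ has $x_i(S)\ge0$, and hence $-C\omega\le x_i(S^*)\le C$. By (A.9), $|S\setminus S^*|=|S^*\setminus S|\le C\omega$. For far $j$, (A.11) gives $x_j(S^*)\le Cx_j(S)$. Concavity of $\log\det$ then shows that
$$F(S)\le\sum_{j\in S\setminus S^*}x_j(S^*)-\sum_{i\in S^*\setminus S}x_i(S^*)\le C\omega^2. \tag{A.14}$$

Suppose that $W\le\log^5n$. By (A.13), $\theta(S)$ lies in the neighbourhood of Lemma A.5(b), even after $r_S$ is increased by up to $W/n$. The argument can then be repeated with $\Lambda_1$. Henceforth let $\Lambda=\Lambda_1$ if $W\le\log^5n$, and $\Lambda=\log n$ otherwise.

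*Step 3: Drift.* Let $\tau=1$ for Algorithm 1 and $\tau=n-l+1$ for Algorithm 2. Let $p(i|j)$ be the probability that $i\notin S$ is placed, given that $j$ is removed.

Suppose first that $j$ is far. Some candidate then reduces $F$ by at least $u_S(j)/2+n$. In Algorithm 1, the mean of $e_R$ exceeds its minimum by at most $\log n$. In Algorithm 2, each uphill proposal contributes at most $1/\tau$ to the expected change. In both cases, $\tau$ times the expected change in $F$ is at most $-x_j/2$.

Suppose next that $j$ is near. Candidates of norm at least $\rho$ contribute exponentially small amounts to both the probabilities and the drift. The other candidates are clean. By (A.9), the sum of $e^{-x_i}$ over those outside $S$ is at most $C\Lambda$. So (A.12) gives, for both algorithms,
$$c\Lambda^{-1}e^{-x_i+\min(x_j,0)}\le\tau\,p(i|j)\le C\min(1,e^{x_j-x_i}). \tag{A.15}$$

The uphill contribution of the pair $(i,j)$, multiplied by $\tau$, is thus at most $Ce^{-|x_i-x_j|/2}$. If $x_j\ge0$, its sum over $i$ is at most $C\Lambda$, by (A.9) for the concentric ellipsoid through $Y_j$. Its sum over all pairs with $x_j<0$ is at most $C\Lambda^2$, again by (A.9).

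The downhill contribution of $(i_0,j)$, multiplied by $\tau$, is at least $c\Lambda^{-1}\max(x_j-C,0)$. Summing over $j$ and using $J\le C\omega$, we obtain
$$\tau l\,E_t\{F(S_{t+1})-F(S_t)\}\le C\Lambda\omega-cW/\Lambda .$$

Let $\mathcal G=\{S\in\mathcal B:W(S)\le\Lambda_1^5\}$. On $\mathcal B\setminus\mathcal G$ we have $W>\Lambda^5$. By (A.14), the right side is then at most $-c(1+F)/\log n$. Now $F\ge0$ everywhere and $F\le Cn^2$ on $\mathcal B$. So the probability of remaining in $\mathcal B\setminus\mathcal G$ for $t$ steps is at most
$$Cn^2\exp\{-ct/(\tau l\log n)\}.$$
This is less than $1/2$ for $t=C\tau l\log^2n$.

*Step 4: The last exchanges.* Let $S\in\mathcal G$, and put $L=\Lambda_1^5$. By Step 2, $S\triangle S^*$ has at most $L$ elements, all of them near and with $|x_i(S^*)|\le CL$. Pass from $S$ to $S^*$ by exchanging one pair at a time, and let $S'\ne S^*$ be a subset on this path.

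The concavity bound gives $F(S')\le CL^2$, so $S'\in\mathcal B$. Since $\|M_{S'}-M_{S^*}\|\le CL$, we have $|u_{S'}(i)-u_{S^*}(i)|\le CL$ for near $i$. Every point outside $S'$ has $x_i(S^*)\ge-CL$, and one of them has $x_i(S^*)\le C$. It follows that $|x_i(S')-x_i(S^*)|\le CL$ for near $i$.

Consequently, all members of $S'$ have $x_j(S')\le CL$, and by (A.9) at most $CL$ of them have $x_j(S')\ge0$. Thus $W(S')\le CL^2\le\log^5n$, and (A.15) holds at $S'$ with $\Lambda=\Lambda_1$.

By (A.15) and (A.9), a step from $S'$ makes the next exchange of the path with probability at least $e^{-CL}/(\tau l)$. It changes the subset with probability at most $CL^2/(\tau l)$. So, with probability at least $e^{-CL^2}$, the first change is the desired one and occurs within $\tau l$ steps. The whole path is followed within $L\tau l$ steps with probability at least $e^{-CL^3}=n^{-o(1)}$.

Combining this with Step 3, from any state in $\mathcal B$ the chain hits $S^*$ or leaves $\mathcal B$ within $C\tau l\log^2n$ steps, with probability at least $n^{-o(1)}$. A run of $\tau n^{1+\gamma}$ steps contains $n^{\gamma-o(1)}$ such blocks. The Markov property and Step 1 complete the proof. □

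**Proof of Corollary 2.4:** For (i), use $g_t(x)=x^{-2l/d}$ for the time given in Theorem 2.2. Then switch to $g_t(x)=x^{-n^2}$, and apply Theorem 2.3 with $B=(32/\delta)^d$ and $\gamma=1/2$.

For (ii), with probability tending to one a clean half sample has $h\le4^d$. By Theorem 2.3, no minimizer then contains an outlier. Theorem 2.1, with $\delta/2$ in place of $\delta$, shows that every subset evaluated in the first $e^{cn}$ steps does contain one. □
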